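\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{clm}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\renewcommand{\phi}{\varphi}
\newcommand{\UR}{\mathsf{UR}}
\newcommand{\WUR}{\mathsf{WUR}}
\newcommand{\BIS}{\#\mathsf{BIS}}
\newcommand{\CSP}{\#\mathsf{CSP}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\rR}{\mathsf{R}}
\newcommand{\rS}{\mathsf{S}}
\newcommand{\rT}{\mathsf{T}}

\title{Uniform Reliability of Self-Join-Free Conjunctive Queries\\
for All Algebraic Weights and All Moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
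\maketitle

\begin{abstract}
The \emph{uniform reliability} problem for a fixed Boolean conjunctive query
asks for the number of subsets of a database that satisfy the query. In its
weighted version, each relation carries a fixed probability. For queries
without self-joins and rational probabilities strictly between $0$ and $1$,
Amarilli and Kimelfeld proved that the problem is \#P-hard unless the query is
hierarchical, in which case it is tractable.

For the same class of queries, we extend this dichotomy to every fixed choice of
weights in a number field or a finite field, and to counting modulo every fixed
integer. The criteria are decidable, and they include new tractable cases.
Modulo a power of $2$, the count is tractable for acyclic queries and
$\oplus$P-hard for all others. Modulo a power of $3$, an infinite family of
non-hierarchical queries can be evaluated by Gauss sums. Modulo a prime
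$p\geq5$, every non-hierarchical query whose atoms have distinct sets of
variables is $\#_p$P-hard. Over number fields, we also show that all hard cases,
including those of the original dichotomy, need time exponential in the number
of facts under the counting exponential time hypothesis.
\end{abstract}

\section{Introduction}

In a tuple-independent database, each fact is present with its own probability,
independently of the other facts. The \emph{reliability} of a Boolean query is
the probability that it holds. For a Boolean conjunctive query (CQ) without
self-joins, Dalvi and Suciu~\cite{DS07} showed that computing the reliability
takes polynomial time if the query is \emph{hierarchical}, and is \#P-hard
otherwise. The smallest hard query is
\[ Q_1:\ \rR(x),\rS(x,y),\rT(y). \]
Amarilli and Kimelfeld~\cite{AK} proved that the boundary does not move when all
probabilities are $\frac12$. This case, called \emph{uniform reliability},
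amounts to counting the subsets of the database that satisfy the query. More
generally, they classified \emph{weighted uniform reliability}, where each
relation has a fixed rational probability in $(0,1]$.

We consider two questions that go beyond this classification. The first is
whether the count stays hard when we ask only for a small part of it, such as
its parity or its last decimal digit. The second is what happens for weights
that are not probabilities. Such weights arise in probabilistic inference:
negative probabilities are used to encode correlations~\cite{JS}, and facts that
weigh $1$ when present and $-1$ when absent are used to remove
quantifiers~\cite{VMD}. In both questions terms can cancel, and both are
instances of weighted uniform reliability over a field.

We answer the two questions for all CQs without self-joins. For every number
field or finite field, and every fixed assignment of weights to relations, we
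show that the problem is either tractable or hard, according to a decidable
criterion (Theorem~\ref{thm:main}). Here hard means \#P-hard in characteristic
$0$, and $\#_p$P-hard in characteristic $p$. We deduce a dichotomy for uniform
reliability modulo every fixed integer (Theorem~\ref{thm:mod}). The boundary is
no longer given by the hierarchical queries, as the following consequences show.
\begin{itemize}
\item Modulo $2^k$, uniform reliability is tractable for \emph{acyclic} queries
  and $\oplus$P-hard for all others.
\item Modulo $3^k$, it is tractable for an infinite family of path queries that
  starts with $Q_1$. It is hard, however, for the acyclic query
  $\rR(x),\rS(x,y),\rS'(y,z),\rT(z)$.
\item Modulo a prime $p\geq5$, it is hard for every non-hierarchical query whose
  atoms have pairwise distinct sets of variables. Without this condition, the
  least number of atoms in an exception is one more than the multiplicative
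  order of $2$ modulo $p$.
\end{itemize}
For example, the count for $Q_1$ is tractable modulo every number $2^a3^b$ and
hard modulo every other integer. Over number fields, our reductions also show
that every hard case needs time $2^{\Omega(n)}$ on databases with $n$ facts,
assuming the counting exponential time hypothesis (\#ETH). This applies to
uniform reliability itself, and matches brute force up to the constant in the
exponent.

The proof in~\cite{AK} establishes hardness for $Q_1$ and transfers it to the
other queries. That route is closed to us. For instance, $Q_1$ is tractable
modulo $2$, while the triangle query is not. We instead decompose the query into
irreducible pieces, and glue copies of a piece together to encode a Boolean
constraint satisfaction problem. Either this problem is hard, or the weights
satisfy a system of multiplicative equations. We then show that the equations
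force a path-like shape, for which we have an algorithm.

\paragraph*{Related work.}
The dichotomy for arbitrary input probabilities extends to unions of
CQs~\cite{DS12}. Kenig and Suciu~\cite{KS} showed that the probabilities
$\frac12$ and $1$ suffice for its hardness side, and that $\frac12$ alone
suffices for the final queries of type~I. Amarilli~\cite{Ama} proved that uniform
reliability is \#P-hard for unbounded homomorphism-closed queries of arity two.
These results treat other classes of queries, for exact evaluation with genuine
probabilities. They neither imply ours nor follow from them.

Dichotomies with cancellations are known for Boolean counting constraint
satisfaction, with complex weights~\cite{CLX} and modulo an
integer~\cite{Fab,GHLX}. The Gauss sums that we use are those behind the affine
tractable class of~\cite{CLX}; see also~\cite{CCLL}. A passage from primes to
prime powers also appears in~\cite{GHLX}. These theorems allow constraints to be
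combined freely, whereas the constraints arising from a database are tied
together by the shape of the query. The closest result to ours is due to
G\"obel, Lagodzinski and Seidel~\cite[Theorem~1.5]{GLS}. They classify the
counting of weighted bipartite independent sets modulo $p$, which is our problem
over $\FF_p$ for the query $Q_1$ with $\rS$ deterministic. Valiant~\cite{Val06}
gave a well-known example of a hard counting problem that is tractable for one
unexpected modulus.

Several of our tools have earlier sources. The merge and contraction steps adapt
the safe plans of~\cite{DS07}, and extend the elimination procedure for
hierarchical queries described in~\cite{ACKRT}. Interpolation on chains of
gadgets is classical~\cite{Vad}, and was applied to queries in~\cite{KS}. Gluing
copies of a query along facts is in the spirit of the join paths used for
resilience~\cite{FGIM}. The exponential lower bound uses the block interpolation
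of Curticapean~\cite{Cur}.

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:result} states the
problems and results. The dichotomy over fields is proved in
Sections~\ref{sec:pieces}--\ref{sec:zigzag}. Section~\ref{sec:effective} adds
decidability and the exponential lower bound. Section~\ref{sec:mod} treats
arbitrary moduli, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Databases and conjunctive queries.}
An \emph{instance} is a finite set of facts. A \emph{CQ} is an existentially
quantified conjunction of atoms. Throughout the paper, CQs are \emph{without
self-joins}: no relation symbol occurs twice. A \emph{match} of $Q$ in an
instance $I$ is an assignment of constants to the variables of $Q$ that sends
each atom to a fact of $I$. We write $\Mod(Q,I)$ for the set of subsets of $I$
in which $Q$ has a match.

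A fact that disagrees with the constants or repeated variables of its atom is in
no match, and contributes only a known factor to the sums that we study. We
therefore assume that each atom lists distinct variables, and view its facts as
tuples indexed by these variables. In set-theoretic expressions, an atom stands
for its set of variables. A set \emph{meets} another if they intersect, and
\emph{misses} it otherwise.

\paragraph*{Structure of queries.}
Two variables are \emph{adjacent} if they occur in a common atom. A set $C$ of
variables is \emph{connected} if it is nonempty and induces a connected graph. We
write $N(C)$ for the set of variables outside $C$ that are adjacent to a variable
of $C$. A variable is \emph{private} if it occurs in only one atom.

A CQ is \emph{hierarchical} unless there are two variables $x,y$ and three atoms
whose intersections with $\{x,y\}$ are $\{x\}$, $\{x,y\}$ and $\{y\}$. An
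\emph{obstruction} is a set of variables that induces a chordless cycle of length
at least four, or that is a clique contained in no atom. A CQ is \emph{acyclic}
if it has no obstruction. This is the usual notion of
$\alpha$-acyclicity~\cite{BFMY}.

\paragraph*{Counting complexity.}
We study data complexity, and hardness refers to polynomial-time Turing
reductions. For a prime $p$, the class $\#_p$P consists of the \#P functions
taken modulo $p$; for $p=2$ we also write $\oplus$P. The hypothesis \#ETH says
that, for some $c>0$, the models of a 3-CNF with $n$ variables cannot be counted
in time $O(2^{cn})$. Our only source of hardness is the problem $\BIS$ of
counting the independent sets of a bipartite graph.

\begin{thm}\label{thm:bis}
The problem $\BIS$ is \#P-hard~\cite{PB}, and it is $\#_p$P-hard modulo every
prime $p$~\cite[Theorem~3.7]{Fab}. Under \#ETH, there are $\varepsilon>0$ and
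$\Delta$ such that it cannot be solved in time $O(2^{\varepsilon n})$ on graphs
with $n$ vertices and maximum degree at most $\Delta$~\cite[Theorem~3]{BDR}.
\end{thm}

\section{Problem Statement and Main Result}\label{sec:result}

Let $K$ be a fixed number field or finite field. We call a problem
\emph{$K$-hard} if it is \#P-hard and $K$ is a number field, or if it is
$\#_p$P-hard and $K$ has characteristic $p$.

A \emph{weight} is an element of $(K\setminus\{0\})\cup\{\infty\}$. A fact of
weight $w$ contributes a factor $d_w(1)$ when present and a factor $d_w(0)$ when
absent, where
\[
(d_w(1),d_w(0))=(w,1-w)\ \text{ for } w\neq\infty,
\qquad (d_\infty(1),d_\infty(0))=(1,-1).
\]
Up to scaling, this covers every pair of factors whose first entry is nonzero. A
relation whose first factor is zero would make the problem trivial. For an
instance $I$ and an assignment $\pi$ of weights to its facts, let
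\[
\Pr(Q,I,\pi)=\sum_{J\in\Mod(Q,I)}\ \prod_{f\in J}d_{\pi(f)}(1)
\prod_{f\in I\setminus J}d_{\pi(f)}(0).
\]
Let $Z(Q,I,\pi)$ be the same sum over the subsets that violate $Q$. We omit $\pi$
when it is clear. The sum $\Pr+Z$ is $0$ if some fact has weight $\infty$, and
$1$ otherwise, so computing $\Pr$ and computing $Z$ are equivalent tasks.

\begin{defi}
Let $\phi$ assign a weight to each atom of $Q$. The problem $\WUR_K(Q,\phi)$ is
to compute $\Pr(Q,I,\pi)$ from $I$, where $\pi$ gives each fact the weight of its
atom. For an integer $m\geq2$, the problem $\UR_m(Q)$ is to compute
$|\Mod(Q,I)|\bmod m$ from $I$.
\end{defi}

The problems classified in~\cite{AK} are those with $K=\mathbb{Q}$ and all
weights in $(0,1]$. To state our criterion, we need to replace subqueries by
single atoms. The facts of such an atom may have several different weights, which
leads to the following notion.

An \emph{annotated query} is a CQ whose set of variables is connected, in which
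every atom $A$ has at least one variable and carries a set $W_A$ of weights. The
set $W_A$ is either $\{\infty\}$ or a nonempty subset of $K\setminus\{0\}$. The
atom is \emph{singular} if $W_A=\{\infty\}$, \emph{deterministic} if $W_A=\{1\}$,
and \emph{uncertain} if it is not deterministic. In an instance of an annotated
query, each fact of $A$ has a weight from $W_A$. The \emph{value set} $\Val(Q)$
is $\{\infty\}$ if $Q$ has a singular atom. Otherwise, it is the set of nonzero
values of $\Pr(Q,I,\pi)$ over all instances. It is nonempty, as an instance
consisting of a single match shows.

\begin{defi}\label{def:steps}
Let $Q$ be an annotated query with set of variables $V$. Each of the following
\emph{steps} replaces $Q$ by one or two annotated queries, called its
\emph{pieces}.
\begin{itemize}
\item \emph{Merge.} Two atoms $A,B$ with the same variables are replaced by one
  atom on these variables, which carries $\{ab\mid a\in W_A,\,b\in W_B\}$. A
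  product involving $\infty$ is $\infty$.
\item \emph{Contraction.} Let $C\neq V$ be a connected set such that every
  uncertain atom that meets $C$ contains $N(C)$. The first piece $Q[C]$ consists
  of the atoms that meet $C$, restricted to $C$. The second piece $Q/C$ consists
  of the other atoms and of a new atom on $N(C)$ that carries $\Val(Q[C])$.
\item \emph{Split.} Let $Q$ be the union of two proper subqueries $Q'$ and $Q''$
  that share exactly one atom $E$ and no variable outside $E$, where $E$ is
  singular. The pieces are $Q'$ and $Q''$.
\end{itemize}
The query $Q$ is \emph{irreducible} if no step applies. An irreducible query with
one variable is a single unary atom, and we call it \emph{trivial}.
\end{defi}

Next we define the nontrivial irreducible queries that are tractable. When the
characteristic of $K$ is not $2$, let
\[
\Gamma=\{1,\tfrac12,\infty\}\cup\{\tfrac{1+i}{2}\mid i\in K,\ i^2=-1\}.
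\]
A weight $w\neq1$ is in $\Gamma$ exactly when $d_w(1)/d_w(0)$ is a fourth root of
unity.

\begin{defi}\label{def:zigzag}
An annotated query is a \emph{zigzag} if the characteristic of $K$ is not $2$ and
the uncertain atoms can be listed without repetition as
$A_0,U_1,A_1,\dots,U_k,A_k$, with $k\geq1$, so that:
\begin{enumerate}
\item every atom of the query is contained in some $U_j$, and for each variable
  $z$ the indices $j$ with $z\in U_j$ form an interval;
\item $A_0\subseteq U_1$, $A_k\subseteq U_k$, and $A_j=U_j\cap U_{j+1}$ for
  $0<j<k$;
\item each $U_j$ carries $\{2\}$, each $A_j$ with $0<j<k$ carries $\{\frac12\}$,
  and $A_0$ and $A_k$ carry subsets of $\Gamma$.
\end{enumerate}
\end{defi}

To \emph{decompose} a pair $(Q,\phi)$, discard the atoms without variables, put
$W_A=\{\phi(A)\}$, and apply steps to each connected component until all pieces
are irreducible. This terminates, since each piece has a smaller total number of
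atoms and variables than the query that it comes from. We fix a computable rule
that picks one of the applicable steps; our proofs work for any such rule. The
pair $(Q,\phi)$ is \emph{tame} if each irreducible piece is trivial or a zigzag.
Our main result is the following.

\begin{thm}\label{thm:main}
Let $Q$ be a CQ without self-joins, let $K$ be a number field or a finite field,
and let $\phi$ assign a weight to each atom of $Q$.
\begin{enumerate}
\item If $(Q,\phi)$ is tame, then $\WUR_K(Q,\phi)$ is solvable in polynomial
  time. Otherwise, it is $K$-hard.
\item It is decidable whether $(Q,\phi)$ is tame.
\item Suppose that $K$ is a number field, that $(Q,\phi)$ is not tame, and that
  \#ETH holds. Then there is $\varepsilon>0$ such that $\WUR_K(Q,\phi)$ cannot be
  solved in time $2^{\varepsilon|I|}$ times a polynomial in the input length.
\end{enumerate}
\end{thm}

For a prime $p$, let $\phi_p$ be the constant assignment over $\FF_p$ with value
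$\frac12$ if $p$ is odd, and $\infty$ if $p=2$. In both cases the two factors of
a fact are equal and nonzero, so $\WUR_{\FF_p}(Q,\phi_p)$ is equivalent to
$\UR_p(Q)$. The primes determine the complexity for all moduli.

\begin{thm}\label{thm:mod}
Let $Q$ be a CQ without self-joins and let $m\geq2$. If $(Q,\phi_p)$ is tame for
every prime $p$ dividing $m$, then $\UR_m(Q)$ is solvable in polynomial time. If
$(Q,\phi_p)$ is not tame for some prime $p$ dividing $m$, then $\UR_m(Q)$ is
$\#_p$P-hard.
\end{thm}

In many cases the criterion takes a familiar form.

\begin{thm}\label{thm:explicit}
Let $Q$ be a CQ without self-joins, let $p$ be an odd prime, and let $o_p$ be the
multiplicative order of $2$ modulo $p$.
\begin{enumerate}
\item For each $k\geq1$, the problem $\UR_{2^k}(Q)$ is solvable in polynomial
  time if $Q$ is acyclic, and is $\oplus$P-hard otherwise.
\item Suppose that $Q$ is not hierarchical. Then $\UR_p(Q)$ is $\#_p$P-hard if
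  (a)~$p\geq5$ and no two atoms have the same set of variables, or if (b)~$Q$ has
  at most $o_p$ atoms.
\item There is a non-hierarchical CQ without self-joins that has $o_p+1$ atoms
  and whose uniform reliability is solvable in polynomial time modulo each fixed
  power of $p$.
\end{enumerate}
\end{thm}

\begin{exa}
The query $Q_1$ is irreducible when $\phi(\rR)\neq1$, $\phi(\rT)\neq1$ and
$\phi(\rS)\neq\infty$. It is then tame exactly when $\phi(\rS)=2$ and
$\phi(\rR),\phi(\rT)\in\Gamma$. Over $\FF_3$ we have $\frac12=2$, so under
$\phi_3$ each query
\[ A_0(x_0),\ U_1(x_0,x_1),\ A_1(x_1),\ \dots,\ U_k(x_{k-1},x_k),\ A_k(x_k) \]
is an irreducible zigzag. The query $\rR(x),\rS(x,y),\rS'(y,z),\rT(z)$ is also
irreducible under $\phi_3$. It has an even number of uncertain atoms, so it is
not a zigzag, and it is hard modulo $3$.
\end{exa}

\section{Reducing from the Pieces to Arbitrary Queries}\label{sec:pieces}

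We call an annotated query \emph{easy} if $\Pr(Q,I,\pi)$ can be computed in
polynomial time, with the weights given in the input. We call it \emph{hard} if
computing the image in $K$ of $\BIS$ reduces to this problem, using only weights
from fixed finite subsets of the sets $W_A$. By Theorem~\ref{thm:bis}, the
problem is then $K$-hard. The dichotomy rests on two statements.

\begin{lem}\label{lem:steps}
Suppose that a step is applied to an annotated query $Q$. If all pieces are easy,
then $Q$ is easy. If some piece is hard, then $Q$ is hard. Moreover, a merge
preserves the value set, and a contraction satisfies $\Val(Q/C)=\Val(Q)$.
\end{lem}

\begin{thm}\label{thm:irreducible}
Every zigzag is easy. Every nontrivial irreducible annotated query that is not a
zigzag is hard.
\end{thm}

These imply Theorem~\ref{thm:main}(1). Indeed, trivial queries are easy, because
for them $Z=\prod_f d_{\pi(f)}(0)$. Also, $\Pr$ is multiplicative over the
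connected components and the variable-free atoms of a CQ. Hardness passes from a
component to the whole query by giving the rest of the query a single match,
which contributes a nonzero factor. We prove the lemma now, and the theorem in
the next three sections.

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
We use the following observation. If the truth of a query depends on a set of
facts only through one event, then that set can be replaced by a single fact. The
two factors of this fact are the total weights of the subsets in which the event
holds and fails. Factors $(0,1)$ represent an absent fact, and factors $(c,-c)$
represent a fact of weight $\infty$ together with a global multiplier $c$.

\emph{Merge.} If a tuple occurs in only one of $A$ and $B$, its fact is in no
match and can be summed out. If it occurs in both, with weights $a$ and $b$, we
replace the two facts by their conjunction. This is a fact of weight $ab$, up to
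a nonzero multiplier when $ab=\infty$. Conversely, every allowed weight of the
new atom is obtained in this way. Hence the two problems are equivalent.

\emph{Contraction.} Let $I$ be an instance of $Q$. For each tuple $t$ of
constants of $I$ indexed by $N(C)$, define an instance $I_t$ of $Q[C]$ as
follows: take the facts of the atoms meeting $C$ that agree with $t$, and
restrict them to $C$. A subset of $I$ satisfies $Q$ exactly when it satisfies
$Q/C$, where the new atom is interpreted by the tuples $t$ such that the
corresponding subset of $I_t$ satisfies $Q[C]$. Facts of deterministic atoms can
be treated as always present. Every other fact contributes to at most one $I_t$,
by the condition on $C$. So we may replace each $I_t$ by a fact $t$ with factors
$(\Pr(Q[C],I_t),Z(Q[C],I_t))$.

If $Q[C]$ has no singular atom, this fact is absent or has a weight in
$\Val(Q[C])$. Otherwise, there are two cases. If $I_t$ has a fact of weight
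$\infty$, the factors are of the form $(c,-c)$. If it has none, it has no match,
and the factors are $(0,1)$. Thus $Q$ is easy if both pieces are easy.

Conversely, take an instance of $Q/C$, and choose an instance $G_t$ of $Q[C]$ for
each fact $t$ of the new atom. Give the $G_t$ pairwise disjoint fresh constants.
Replace each $t$ by the facts of $G_t$, extended by the values of $t$ on the
variables that their atoms have in $N(C)$. Since $C$ is connected, a match of $Q$
in the result sends all of $C$ into a single $G_t$. It then sends $N(C)$ to $t$,
because each variable of $N(C)$ occurs in an atom meeting $C$. So $G_t$ simulates
a fact $t$ with factors $(\Pr(Q[C],G_t),Z(Q[C],G_t))$.

Each finite weight in $\Val(Q[C])$ is simulated in this way by a fixed instance.
If $\Val(Q[C])=\{\infty\}$, a single match simulates $\infty$ up to a nonzero
multiplier. Hence hardness passes from $Q/C$ to $Q$. Applying the same
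construction to a single match of $Q/C$, with an arbitrary $G_t$, shows that
hardness passes from $Q[C]$ to $Q$.

If $Q$ has no singular atom, the translations for merges and for $Q/C$ preserve
$\Pr$ exactly, in both directions. If it has one, both value sets are
$\{\infty\}$. This proves the claim on value sets.

\emph{Split.} Let $I$ have $n$ facts of the singular atom $E$, and let $I'$ and
$I''$ be its restrictions to $Q'$ and $Q''$. To compute $Z(Q,I)$, fix a subset
$J$ of the other facts and sum over the $E$-facts. An $E$-fact that extends to a
match using $J$ must be absent, and contributes $-1$. Any other $E$-fact
contributes $1-1=0$. Thus $(-1)^nZ(Q,I)$ is the total weight of the sets $J$ in
which every $E$-fact extends to a match. A fact extends to a match of $Q$ exactly
when it extends to matches of both $Q'$ and $Q''$, and these two conditions
concern disjoint sets of facts. Therefore
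\[ Z(Q,I)=(-1)^n\,Z(Q',I')\,Z(Q'',I''), \]
and $Q$ is easy if both pieces are easy.

For hardness, suppose that $I'$ is given. Extend each of its $E$-facts to the
variables of $Q''$, using one fixed constant outside $E$, and let $I''$ consist
of the facts of these matches. Every $E$-fact has just one extension in $I''$,
and every added fact is used by one of them. So only the full set $J$ contributes
to $Z(Q'',I'')$, which is a known nonzero product. We can thus recover $Z(Q',I')$
from $Z(Q,I)$. The case of $Q''$ is symmetric.
\end{proof}

\section{Defining the Main Reduction}\label{sec:reduction}

We turn to the hardness part of Theorem~\ref{thm:irreducible}. Fix a nontrivial
irreducible annotated query $Q$, with set of variables $V$. Since no merge
applies, distinct atoms have distinct sets of variables. Since no contraction
applies, we have:
\begin{equation}\label{eq:irr}
\text{every connected set $C\neq V$ meets an uncertain atom that does not contain $N(C)$.}
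\end{equation}
In particular, no variable is private.

\paragraph*{Finding the ports.}
We will glue copies of $Q$ along the facts of certain atoms. A \emph{port} is an
uncertain atom $A$ such that $V\setminus A$ is connected, $N(V\setminus A)=A$,
and no other uncertain atom is contained in $A$. All other atoms are
\emph{inner}.

\begin{lem}\label{lem:ports}
\begin{enumerate}
\item A connected set that misses some uncertain atom misses some port.
\item Every variable is outside some port. In particular, there are at least two
  ports.
\item Every singular atom is a port.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Enlarge the set to a maximal connected set $C$ that misses some uncertain
atom. By maximality, every uncertain atom that misses $C$ contains $N(C)$.
Suppose that $V\setminus(C\cup N(C))$ has a connected component $C'$. Then
$N(C')\subseteq N(C)$, and every atom that meets $C'$ misses $C$. This
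contradicts~\eqref{eq:irr} for $C'$. Hence $V=C\cup N(C)$, and every uncertain
atom that misses $C$ has exactly the variables $N(C)$. There is only one such
atom, and it is a port.

(2) Given $z$, apply~\eqref{eq:irr} to a component of $V\setminus\{z\}$. This
gives an uncertain atom without $z$, and we apply (1) to $\{z\}$.

(3) Let $E$ be singular, and suppose that it contains another atom $A$. If $Q$
has no third atom, then the variables of $E\setminus A$ are private. If it has
one, then $Q$ splits into $\{E,A\}$ and $Q\setminus\{A\}$. Both are impossible,
so $E$ contains no other atom. As no variable is private, each variable of $E$
then has a neighbor outside $E$. Finally, $V\setminus E$ is connected, since
otherwise a split would apply.
\end{proof}

A \emph{selection} chooses a weight $\phi(S)\in W_S$ for every atom $S$, with
$\phi(A)\neq1$ for every port $A$. Fix a selection. In the instances that we
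construct, every fact has the selected weight of its atom. For a set $C$ of
variables, put
\[
\sigma(C)=\prod_{S\text{ inner},\ S\cap C\neq\emptyset}\phi(S),
\qquad \sigma=\sigma(V).
\]
These are nonzero elements of $K$, by Lemma~\ref{lem:ports}(3). For a port $A$,
we write $d_A$ for $d_{\phi(A)}$. The diagonal matrix $D_A$ with entries $d_A(0)$
and $d_A(1)$ is invertible.

\paragraph*{Defining the blocks.}
We use two kinds of small instances, called \emph{blocks}. The \emph{terminals}
of a block are the facts of the ports. Its \emph{signature} takes one bit per
terminal, saying whether that terminal is present, and returns the total weight
of the subsets of the other facts for which $Q$ is violated.
\begin{itemize}
\item A \emph{copy} has one constant for each variable and one fact for each
  atom. It has one terminal per port, and its signature is
  \begin{equation}\label{eq:copy}
  1-\sigma\prod_{A\text{ port}}x_A.
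  \end{equation}
\item Suppose that there are exactly two ports, and that $C$ is a connected set
  that meets exactly one of them. The \emph{$C$-fork} is the union of two copies
  that share precisely the constants of the variables outside $C$. Since $C$ is
  connected, it has exactly two matches. It has two terminals $x,x'$ for the port
  that meets $C$, and one terminal $y$ for the other port. By
  inclusion--exclusion, its signature is
  \begin{equation}\label{eq:fork}
  1-\sigma xy-\sigma x'y+\sigma\cdot\sigma(C)\,xx'y.
  \end{equation}
\end{itemize}

\paragraph*{Gluing the blocks.}
A \emph{layout} is a set of blocks on disjoint constants, with a partition of
their terminals into \emph{junctions}. All terminals in a junction must belong to
the same port, which is the \emph{type} of the junction. We view a layout as a
bipartite multigraph on blocks and junctions, with one edge per terminal. Its
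instance $I$ is obtained by identifying the terminals of each junction, variable
by variable. Each constant of $I$ still belongs to a single variable.

The layout is \emph{faithful} if every match in $I$ comes from a match in one
block, and two facts of an uncertain atom become equal only when they are
terminals in the same junction. In that case, once we fix a bit $x_j$ for each
junction $j$, the blocks share no undetermined fact. Writing $A(j)$ for the type
of $j$ and $F_b$ for the signature of block $b$, we get
\begin{equation}\label{eq:layout}
Z(Q,I)=\sum_{x}\ \prod_{j}d_{A(j)}(x_j)\prod_{b}F_b(x).
\end{equation}
For a variable $z$, a \emph{$z$-path} is a simple path in the layout on which the
type of every junction contains $z$.

\begin{lem}\label{lem:faithful}
A layout that is a tree is faithful. Moreover, for every $r$ there is $g$ such
that a layout is faithful if its girth is at least $g$ and, for every variable
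$z$, all its $z$-paths have length at most $r$.
\end{lem}

\begin{proof}
We build a tree by adding one block at a time. The new block $I_2$ is attached to
the current instance $I_1$ at one terminal $t$, of some port $A$, and the two
instances share only the constants of $t$. No other uncertain atom is contained
in $A$, so $t$ is their only common fact of an uncertain atom.

Consider a match in $I_1\cup I_2$. Each variable outside $A$ is sent to a
constant of exactly one of the two instances. Since $V\setminus A$ is connected,
this is the same instance $I_s$ for all these variables. So each atom meeting
$V\setminus A$ is sent to a fact of $I_s$. As $N(V\setminus A)=A$, all variables
are sent to constants of $I_s$. If an atom contained in $A$ is sent to a fact of
the other instance, then this fact uses only shared constants, so it is a
projection of $t$. It is therefore in $I_s$ as well, because $t$ belongs to a
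match in $I_s$. Thus the whole match lies in $I_s$, and the first claim follows
by induction.

For the second claim, let $n$ be the number of atoms of $Q$. Two constants of a
variable $z$ become equal through a chain of identifications at junctions whose
types contain $z$. All blocks on this chain are within distance $r$ of each end.
Given a match, choose for each atom a block that supplies its fact. Since $Q$ is
connected, these blocks are within distance $nr$ of the first one. The blocks
within distance $(n+1)r$ of the first one form a sublayout that contains all the
chains needed by the match. If $g>2(n+1)r+3$, this sublayout is a tree, so the
match comes from one block. In the same way, if two facts become equal, they
already do so in a sublayout that is a tree.
\end{proof}

\paragraph*{Defining the gadgets.}
A \emph{gadget} is a tree layout with a list of distinguished junctions. Its
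\emph{function} is the right-hand side of~\eqref{eq:layout}, except that the bits
of the distinguished junctions are fixed as arguments and their factors
$d_{A(j)}$ are omitted. Each argument has the type of its junction. In
particular, \eqref{eq:copy} and~\eqref{eq:fork} are gadget functions.

\begin{lem}\label{lem:stub}
For each nonempty set $P$ of ports, some gadget has the function
$c\,(1-s\prod_{A\in P}x_A)$ with $c,s\neq0$, where $x_A$ has type $A$.
\end{lem}

\begin{proof}
Take a copy, and distinguish its junctions of types in $P$. At each other
junction we attach a tree, possibly empty. Summing out this tree, and including
the factor of the junction, gives effective factors $(u_1,u_0)$ for presence and
absence. It suffices to achieve $u_1\neq0$ and $u_0+u_1\neq0$. Indeed, summing
out the junction then multiplies $c$ by $u_0+u_1$ and $s$ by $u_1/(u_0+u_1)$.

If the type $A$ of the junction is not singular, we attach nothing. If it is
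singular, we attach a further copy, whose other terminals are junctions by
themselves. If some other port is singular, this copy contributes a nonzero
multiple of $x_A$. Then $u_0=0\neq u_1$, as required. Otherwise, it contributes
$1-s'x_A$, where $s'=\sigma\prod_{B\neq A}\phi(B)\neq0$ and $B$ ranges over
ports. Then $(u_1,u_0)=(1-s',-1)$, which works unless $s'=1$.

If $s'=1$, choose a port $B\neq A$ and attach a third copy at the $B$-terminal of
the second. The third copy has a singular terminal of its own, so it contributes
a nonzero multiple of $x_B$. Up to a nonzero constant, the effect is to replace
$s'$ by $s'/\phi(B)$, which is neither $0$ nor $1$.
\end{proof}

\paragraph*{Defining the reduction.}
Let $\mathcal F$ be a finite set of functions $\{0,1\}^r\to K$, of various
arities, with a type for each argument. An input of $\CSP(\mathcal F)$ consists
of typed Boolean variables and a list of constraints. Each constraint applies a
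function of $\mathcal F$ to variables of the right types. The output is the sum,
over all assignments, of the product of the constraints. To reduce from this
problem, we use a form of interpolation that is valid over finite fields too.

\begin{lem}\label{lem:interp}
Fix an invertible $d\times d$ matrix $T$ over $K$, an integer $n_0\geq1$, and
$t\in\{0,-1\}$. Given $m$, one can compute in time polynomial in $m$ coefficients
$c_n\in K$, for $n_0\leq n<n_0+(m+1)^{d^2}$, such that
\[ P(T^t)=\sum_n c_n\,P(T^n) \]
for every polynomial $P$ of degree at most $m$ in the entries of a $d\times d$
matrix.
\end{lem}

\begin{proof}
Let $v_n$ be the vector of the values at $T^n$ of all monomials of degree at most
$m$. Its dimension is at most $M=(m+1)^{d^2}$. The substitution $X\mapsto TX$ is
linear and invertible, so $v_{n+1}=\Phi v_n$ for an invertible matrix $\Phi$. By
the Cayley--Hamilton theorem, $\Phi^{t-n_0}$ is a polynomial in $\Phi$ of degree
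less than $M$. Hence $v_t$ is a linear combination of
$v_{n_0},\dots,v_{n_0+M-1}$. These vectors have polynomial bit size, and we find
the coefficients by Gaussian elimination.
\end{proof}

\begin{prop}\label{prop:csp}
Let $\mathcal F$ consist of finitely many gadget functions and of the unary
function $1/d_A(x)$, of type $A$, for each port $A$. Then $\CSP(\mathcal F)$
reduces to $\WUR_K(Q,\phi)$.
\end{prop}

\begin{proof}
For a port $A$, list all ports in a cyclic order $A=B_0,B_1,\dots,B_\ell=A$,
where $\ell\geq2$ is their number. Lemma~\ref{lem:stub} gives a gadget for each
pair $\{B_{j-1},B_j\}$. Its function is a $2\times2$ matrix $M_j$ with
determinant $-c^2s\neq0$. A \emph{round} is the chain formed by these $\ell$
gadgets, and a \emph{wire} of type $A$ and length $n$ is a chain of $n$ rounds.
The function of this wire is
\[
T_A^{\,n}D_A^{-1},\qquad\text{where } T_A=M_1D_{B_1}\cdots M_\ell D_{B_\ell}
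\text{ is invertible.}
\]
Given an input of $\CSP(\mathcal F)$, we build a layout with wires of length $n$
as follows.
\begin{itemize}
\item For each variable $v$, create a junction $j_v$ of its type, and a wire from
  $j_v$ to itself.
\item For each constraint $1/d_A(v)$, add one more wire from $j_v$ to itself.
\item For each other constraint, create a fresh gadget for its function. Join
  each distinguished junction by a wire to the junction of the corresponding
  variable.
\end{itemize}
Every cycle of this layout traverses a whole wire, so the girth is at least $n$.
A round passes through junctions of all types, so by Lemma~\ref{lem:ports}(2) no
$z$-path traverses a whole round. A $z$-path therefore stays within two
consecutive rounds, or within the rounds next to one junction $j_v$, or within
one constraint gadget and the rounds next to it. For $n\geq3$, these are trees
whose diameter is bounded independently of the input and of $n$. By
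Lemma~\ref{lem:faithful}, there is a constant $n_0$ such that the layout is
faithful whenever all wires have length at least $n_0$.

Let $T$ be the block diagonal matrix formed by the $T_A$, and let $m$ be the
number of wires. By~\eqref{eq:layout}, the oracle gives us $P(T^n)$ for
$n\geq n_0$, where $P$ is a polynomial of degree at most $m$ that does not depend
on $n$. Lemma~\ref{lem:interp} then gives $P(T^0)$, which is the value obtained
when each wire has the function $D_A^{-1}$. Such a wire forces its two ends to be
equal and cancels one factor $d_A$. The wires to the gadgets thus cancel the
factors of the distinguished junctions. The first loop at $j_v$ cancels the
factor of $j_v$, and each further loop contributes $1/d_A$. Hence $P(T^0)$ is the
required output.
\end{proof}

\section{Obtaining the Equations on the Weights}\label{sec:equations}

We now identify some hard sets of functions, and see what the weights must
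satisfy for the gadgets to avoid them. Call $\mathcal F$ \emph{hard} if computing
the image in $K$ of $\BIS$ reduces to $\CSP(\mathcal F)$. The next lemma is close
to special cases of~\cite{CLX,GHLX}. We prove it directly, since we need it with
types and over all our fields. We use the convention $0^0=1$.

\begin{lem}\label{lem:hardfn}
The following sets are hard, whatever the types of $x$, $y$ and $z$ are:
\begin{enumerate}
\item $\{q^{xy}\}$, for $q\notin\{1,-1\}$;
\item $\{(-1)^{xy},\mu^y\}$, for $\mu\neq0$ and $\mu^4\neq1$, if the
  characteristic is not $2$;
\item $\{q^{xyz}\}$, for $q\neq1$.
\end{enumerate}
\end{lem}

\begin{proof}
We can simulate products of available functions, sums over auxiliary variables,
and multiples by nonzero constants. Lemma~\ref{lem:interp} provides three more
operations. Repeat each occurrence of a function $f$ exactly $n$ times, and let
$T$ be the diagonal matrix of its nonzero values. Taking $t=0$ simulates the
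indicator of the support of $f$. If $f$ has no zero, taking $t=-1$ simulates
$1/f$. Finally, let $M$ be a binary function whose matrix is symmetric and
invertible. A path of $2n+1$ constraints $M$, with alternating types, has the
matrix $(M^2)^nM$. Taking $T=M^2$ and $t=-1$ simulates the matrix inverse
$M^{-1}$.

(1) If $q=0$, the function directly expresses $\BIS$. Otherwise, let $M$ be the
matrix of $q^{xy}$, so that
\[ M^{-1}=\frac1{q-1}\begin{pmatrix}q&-1\\-1&1\end{pmatrix}. \]
The sum $\sum_yM^{-1}(x,y)$ is the indicator of $x=0$. Applying this indicator to
$M^{-1}(x,y)$ and summing over $x$ gives, up to a constant, the unary function
$u(y)$ with $u(0)=q$ and $u(1)=-1$. We can thus simulate
\[ \sum_y u(y)\,q^{xy}\,(q^{x'y})^2=q-q^{x+2x'}. \]
As $q\notin\{0,1,-1\}$, this vanishes only at $(x,x')=(1,0)$. Its support is the
relation $x\leq x'$. Imposing this relation from left to right on the edges of a
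bipartite graph counts the independent sets, after we complement the bits on the
right side.

(2) Let $\nu=(1-\mu)/(1+\mu)$, which is defined and nonzero. We have
\[
\sum_y\mu^y(-1)^{xy}=(1+\mu)\,\nu^x,\qquad
\sum_y\mu^y(-1)^{xy}(-1)^{x'y}=(1+\mu)\,\nu^{x+x'-2xx'}.
\]
Dividing $\nu^x\nu^{x'}$ by the second function simulates $(\nu^2)^{xx'}$. Now
$\nu^2=1$ would give $\mu=0$, and $\nu^2=-1$ would give $\mu^2=-1$. So (1)
applies.

(3) If $q=-1\neq1$, then $\sum_z q^{xyz}=2\cdot0^{xy}$, and (1) applies.
Otherwise, take an input for $\{q^{xy}\}$ with $n$ variables, and add one common
variable $z$ to all constraints. The new output is the old output plus $2^n$, so
(1) applies again.
\end{proof}

\begin{prop}\label{prop:equations}
If $Q$ is not hard, then the characteristic is not $2$, there are exactly two
ports $A$ and $B$, and $W_A,W_B\subseteq\Gamma$. Moreover, every selection
satisfies
\begin{equation}\label{eq:system}
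\sigma(C)=2\qquad\text{for every connected set $C$ that meets $A\cup B$.}
\end{equation}
\end{prop}

\begin{proof}
By Proposition~\ref{prop:csp}, no selection lets us simulate a set from
Lemma~\ref{lem:hardfn}. If there were three or more ports, Lemma~\ref{lem:stub}
would give $1-sxyz=(1-s)^{xyz}$ with $s\neq0$, which is hard. So there are
exactly two.

The signature of a copy is then $(1-\sigma)^{xy}$. Since $\sigma\neq0$,
Lemma~\ref{lem:hardfn}(1) forces $\sigma=2$. In particular, $2\neq0$ in $K$, and
we have the function $(-1)^{xy}$. The function $1/d_B(y)$ is proportional to
$\mu^y$, where $\mu=d_B(0)/d_B(1)$. Lemma~\ref{lem:hardfn}(2) gives $\mu^4=1$,
that is, $\phi(B)\in\Gamma$. As the selection is arbitrary and $1\in\Gamma$, we
get $W_B\subseteq\Gamma$. The same argument applies to $A$.

Let $C$ be connected. If it meets both ports, then it meets every uncertain atom
by Lemma~\ref{lem:ports}(1), so $\sigma(C)=\sigma=2$. If it meets exactly one,
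the signature~\eqref{eq:fork} of the $C$-fork equals
\[ (-1)^{xy}(-1)^{x'y}+(2\sigma(C)-4)\,xx'y. \]
Multiplying by $(-1)^{xy}(-1)^{x'y}$ gives $q^{xx'y}$ with $q=2\sigma(C)-3$.
Lemma~\ref{lem:hardfn}(3) forces $q=1$, and so $\sigma(C)=2$.
\end{proof}

\section{Showing that the Query is a Zigzag}\label{sec:zigzag}

In this section we complete the proof of Theorem~\ref{thm:irreducible}. We first
show that the conclusion of Proposition~\ref{prop:equations} makes $Q$ a zigzag,
and then give the algorithm for zigzags.

\paragraph*{Solving the equations.}
Assume the conclusion of Proposition~\ref{prop:equations}. Let $\mathcal S$ be
the set of uncertain inner atoms. It is nonempty, since $\sigma=2\neq1$. For
$S\in\mathcal S$, let $L_S$ be the connected component of $V\setminus S$ that
contains $A\setminus S$, with $L_S=\emptyset$ if $A\subseteq S$. Thus a connected
set that meets $A$ misses $S$ exactly when it is contained in $L_S$. Define $R_S$
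in the same way from $B$.

By Lemma~\ref{lem:ports}(1), a connected set that misses $S$ cannot meet both
ports. So $L_S$ and $R_S$ are disjoint, and no atom meets both. In particular,
any $S'\in\mathcal S$ misses one of them, which gives
\begin{equation}\label{eq:nested}
L_S\subseteq L_{S'}\quad\text{or}\quad R_S\subseteq R_{S'}
\qquad\text{for all } S,S'\in\mathcal S.
\end{equation}
Form a bipartite multigraph $\mathcal H$ whose left nodes are the distinct sets
$L_S$ and whose right nodes are the distinct sets $R_S$. Each $S\in\mathcal S$ is
an edge from $L_S$ to $R_S$.

\begin{clm}\label{clm:degree}
For every selection and every node of $\mathcal H$ that is a nonempty set, the
product of $\phi(S)$ over the edges at this node is $1$. Every such node has
degree at least two.
\end{clm}

\begin{proof}
Let $L$ be a nonempty left node. The atoms of $\mathcal S$ that miss $L$ are
those with $L_S\supseteq L$. By~\eqref{eq:system}, the product of their weights
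is $\sigma/\sigma(L)=1$. By downward induction on $L$, the product over the atoms
with $L_S=L$ is also $1$. There is a selection with $\phi(S)\neq1$ for all
$S\in\mathcal S$, so this product cannot consist of a single factor. Right nodes
are symmetric.
\end{proof}

\begin{clm}\label{clm:simple}
We have $S=V\setminus(L_S\cup R_S)$ for all $S\in\mathcal S$. In particular,
$\mathcal H$ has no parallel edges.
\end{clm}

\begin{proof}
Let $\partial L_S$ be $N(L_S)$ if $L_S\neq\emptyset$, and $A$ otherwise. Define
$\partial R_S$ in the same way from $B$, and put
\[
X_S=\partial L_S\cup\partial R_S,\qquad Y_S=V\setminus(L_S\cup R_S\cup X_S).
\]
Then $X_S\subseteq S$, and $Y_S$ misses $A$ and $B$. The claimed equality holds
for $S$ as soon as $Y_S=\emptyset$. Suppose that some $Y_S$ is nonempty, and
choose such an $S$ with $|L_S|+|R_S|$ as large as possible.

Let $C$ be a connected component of $Y_S$. It has no neighbor in $L_S\cup R_S$,
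so $N(C)\subseteq X_S$. By~\eqref{eq:irr}, there are a variable $z\in N(C)$ and
an uncertain atom that meets $C$ and omits $z$. By symmetry, assume that
$z\in\partial L_S$.

Consider any uncertain atom $S'$ that meets $C$ and omits $z$. It is in
$\mathcal S$, since $C$ misses the ports. It misses $L_S\cup R_S$, so
\[ L_{S'}\supseteq L_S\cup\{z\},\qquad R_{S'}\supseteq R_S. \]
The set $X_S$ is a clique that contains $z\in L_{S'}$, so $R_{S'}$ misses $X_S$.
In particular it misses $\partial R_S$, which forces $R_{S'}=R_S$. By the choice
of $S$ we have $Y_{S'}=\emptyset$, and therefore
\begin{equation}\label{eq:determined}
S'=V\setminus(L_{S'}\cup R_S).
\end{equation}

Fix one such atom $S'$. By Claim~\ref{clm:degree}, there is another atom
$S''\in\mathcal S$ with $L_{S''}=L_{S'}$. The connected set $C\cup\{z\}$ contains
$z\in L_{S'}$ and also a variable of $S'$. Hence $C$ meets $N(L_{S'})$, which is
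contained in $S''$. So $S''$ also meets $C$ and omits $z$.
Applying~\eqref{eq:determined} to both atoms shows that they have the same
variables, a contradiction.
\end{proof}

\begin{clm}\label{clm:path}
The graph $\mathcal H$ is a path with successive nodes
$L_0,R_1,L_1,\dots,L_{k-1},R_k$, where
$\emptyset=L_0\subsetneq\dots\subsetneq L_{k-1}$ and
$R_1\supsetneq\dots\supsetneq R_k=\emptyset$.
\end{clm}

\begin{proof}
Consider a walk $L,R,L',R',L'',\dots$ that starts at a left node, never
immediately backtracks, and satisfies $L'\not\subseteq L$.
Applying~\eqref{eq:nested} to the edges $(L',R')$ and $(L,R)$ gives
$R'\subsetneq R$. Applying it next to $(L',R)$ and $(L'',R')$ gives
$L'\subsetneq L''$. We can repeat this argument, so from $L'$ on the left nodes
strictly increase, and from $R$ on the right nodes strictly decrease.

Suppose that $\mathcal H$ has a cycle. By Claim~\ref{clm:simple}, two consecutive
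left nodes on it are distinct, so one of them is not contained in the other.
Going around the cycle forever in the appropriate direction then gives an
infinite increasing chain, which is absurd. So $\mathcal H$ is a forest. It has
an edge, and by Claim~\ref{clm:degree} its only possible leaves are the two empty
sets. It is therefore a path between them. If $k>1$, then
$L_1\not\subseteq L_0$, and the inclusions follow from the first paragraph.
\end{proof}

Name the edges of this path $U_1,A_1,\dots,A_{k-1},U_k$, and put $A_0=A$ and
$A_k=B$. By Claim~\ref{clm:simple},
\[
U_j=V\setminus(L_{j-1}\cup R_j),\qquad
A_j=V\setminus(L_j\cup R_j)\quad(0<j<k).
\]
The inclusions of Claim~\ref{clm:path} give the interval property and
$A_j=U_j\cap U_{j+1}$. The equalities $L_0=R_k=\emptyset$ say that
$A\subseteq U_1$ and $B\subseteq U_k$. Given any atom, let $j$ be the least index
such that it misses $R_j$. If $j>1$, the atom meets $R_{j-1}$, so it misses
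$L_{j-1}$. In all cases it is contained in $U_j$.

It remains to check the weights. For any selection, the product over all edges is
$\sigma=2$, and the product at each of $L_1,\dots,L_{k-1}$ is $1$. So
$\phi(U_1)=2$. By Claim~\ref{clm:degree}, the weights along the path then
alternate between $2$ and $\frac12$. Since this holds for every selection, $U_j$
carries $\{2\}$ and $A_j$ carries $\{\frac12\}$ for $0<j<k$. Thus $Q$ is a
zigzag, which proves the hardness part of Theorem~\ref{thm:irreducible}.

\paragraph*{Evaluating zigzags.}
We use the following known fact~\cite{CLX,CCLL}, and recall its short proof.

\begin{lem}\label{lem:gauss}
Let $g(x)=e_0+\sum_je_jx_j+2\sum_{j<l}e_{jl}x_jx_l$ have integer coefficients.
The sum $\sum_{x\in\{0,1\}^n}i^{g(x)}\in\ZZ[i]$ can be computed in polynomial
time. It is zero or a product of powers of $i$ and $1+i$.
\end{lem}

\begin{proof}
The square of an integer affine form in bits has the same shape as $g$, and
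modulo $4$ it equals the parity of the form. Summing over $x_1$ produces a factor
$1+i^{e_1}(-1)^h$, where $h$ is a linear form in the other variables. If $e_1$ is
odd, this factor equals $(1+i^{e_1})\,i^{-e_1h^2}$. If $e_1$ is even, it is $2$
when $h\equiv e_1/2\pmod 2$, and $0$ otherwise. This condition is constant, or it
determines some variable as the parity of an affine form $h'$. In the latter
case, we substitute $h'^2$ for that variable in the linear part of $g$, and $h'$
in the quadratic part. Each case gives zero or a smaller sum of the same shape.
Finally, $2=-i(1+i)^2$ and $1-i=-i(1+i)$.
\end{proof}

Now let $Q$ be any zigzag, and let $P$ be its subquery
$U_1,A_1,\dots,A_{k-1},U_k$. We claim that every instance $J$ of $P$ satisfies
\begin{equation}\label{eq:parity}
Z(P,J)=(-1)^{\text{number of matches of $P$ in $J$}}.
\end{equation}
For $k=1$, each fact must be absent and contributes $1-2=-1$. Let $k>1$. Within
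$P$, the variables of $U_1\setminus A_1$ occur only in $U_1$. For a fact $t$ of
$A_1$, let $n_t$ be the number of $U_1$-facts that extend it. The event that $t$
and at least one of these facts are present has weight
\[ \tfrac12\bigl(1-(-1)^{n_t}\bigr), \]
which is $1$ for odd $n_t$ and $0$ for even $n_t$. These events concern disjoint
sets of facts. So we can delete $U_1$ and $A_1$, and keep only the $U_2$-facts
that extend a fact $t$ with $n_t$ odd. This changes neither $Z$ nor the parity of
the number of matches, and~\eqref{eq:parity} follows by induction.

Let $I$ be an instance of $Q$. Fix bits $x_a$ and $y_b$ for the facts $a$ of
$A_0$ and $b$ of $A_k$. These two atoms, like the deterministic atoms, now only
filter the facts of an atom $U_j$ that contains them. The facts that are filtered
out can be summed out, with a factor $1$. Let $n_{ab}$ be the number of matches
of $Q$ in $I$ that use $a$ and $b$, which can be computed in polynomial time.
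By~\eqref{eq:parity},
\begin{equation}\label{eq:gauss}
Z(Q,I,\pi)=\sum_{x,y}\ \prod_a d_{\pi(a)}(x_a)\prod_b d_{\pi(b)}(y_b)\;
(-1)^{\sum_{a,b}n_{ab}x_ay_b}.
\end{equation}
A weight $1$ fixes its bit to $1$. Any other weight $w\in\Gamma$ satisfies
$d_w(x)=d_w(0)\,i^{ex}$ for some integer $e$. So~\eqref{eq:gauss} is a product of
factors $d_w(0)$ times the image in $K$ of a sum from Lemma~\ref{lem:gauss}. (If
$-1$ is not a square in $K$, all exponents are even and that sum is an integer.)
Hence $Q$ is easy. This proves Theorem~\ref{thm:irreducible}, and with it
Theorem~\ref{thm:main}(1).

\section{Decidability and Exponential Lower Bounds}\label{sec:effective}

\paragraph*{Deciding the criterion.}
A value set is defined by infinitely many instances, so we must explain how to
carry out the decomposition.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
We describe a finite set of weights by listing it, and an infinite set by the
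word ``infinite''. These descriptions suffice to find the applicable steps, to
perform merges, and to recognize zigzags. We process a query recursively, and
either find an irreducible piece that is neither trivial nor a zigzag, or return
a description of the value set. At a contraction, we process $Q[C]$ before $Q/C$.
A query with a singular atom has the value set $\{\infty\}$. By
Lemma~\ref{lem:steps}, it remains to describe $\Val(Q)$ when $Q$ has no singular
atom and is trivial or an irreducible zigzag.

Let $\mathcal Z$ be the set of values of $Z(Q,I,\pi)$. It is a multiplicative
monoid, because $Z$ is multiplicative over disjoint unions of instances. We have
$\Val(Q)=\{1-u\mid u\in\mathcal Z\}\setminus\{0\}$.

If $Q$ is trivial and its atom carries $W$, then $\mathcal Z$ is generated by the
elements $1-w$ with $w\in W$. It is finite exactly when $W$ is finite and each
generator is zero or a root of unity. We can test this, and then list
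$\mathcal Z$.

Let $Q$ be an irreducible zigzag. No $U_j$ is a port, since it contains $A_j$. No
$A_j$ with $0<j<k$ is a port, since it separates the nonempty sets
$U_j\setminus A_j$ and $U_{j+1}\setminus A_j$. So the ports are $A_0$ and $A_k$,
and $\sigma=2$. Glue $n$ copies at one terminal of weight $\rho$, and give their
other terminals the weight $\tau$. This layout is a tree, so $\mathcal Z$
contains
\begin{equation}\label{eq:star}
1-\rho+\rho(1-2\tau)^n
\end{equation}
for all $n\geq0$, all weights $\rho$ of one port, and all weights $\tau$ of the
other.

Suppose first that both ports carry subsets of $\{1,\frac12\}$. Both sets then
contain $\frac12$. In~\eqref{eq:gauss}, each bit is uniform or fixed to $1$.
Averaging over the bits of one side gives the indicator of a system of affine
equations over $\FF_2$ in the other bits, times $-1$ raised to an affine form. So
$Z$ is $0$ or $\pm2^{-j}$ for some $j\geq0$. If some side has no weight $1$,
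averaging over that side first shows that no sign occurs. If neither side has a
weight $1$, the equations are also homogeneous, so $Z=2^{-j}$. On the other hand,
\eqref{eq:star} with $n=1$ gives $\frac12$, $0$ or $-1$ when zero, one or two of
$\rho,\tau$ are equal to $1$. Hence $\mathcal Z$ is generated by the available
values of~\eqref{eq:star} with $n=1$, and we proceed as in the trivial case.

Otherwise, some port has a weight $\tau$ such that $i=1-2\tau$ satisfies
$i^2=-1$. Choose a weight $\rho\neq1$ of the other port. Then $\rho/(1-\rho)$ is
a power of $i$, so the values of~\eqref{eq:star} are $1-\rho$ times $0$, $2$,
$1+i$ and $1-i$. Both $i$ and $1+i$ are quotients of such values. In a number
field, $1+i$ is not a root of unity, so $\mathcal Z$ is infinite. In a finite
field, $\mathcal Z\setminus\{0\}$ is a group, and it contains $i$ and $1+i$.
By~\eqref{eq:gauss} and Lemma~\ref{lem:gauss}, it is generated by these two
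elements. As $0\in\mathcal Z$, this determines $\mathcal Z$.
\end{proof}

\paragraph*{Keeping the instances small.}
For the lower bound, we apply block interpolation~\cite{Cur} to our reductions.

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
We measure a graph by its number of vertices and edges, an input of $\CSP$ by its
number of variables and constraints, and an instance by its number of facts. Call
a problem \emph{subexponential} if, for every $\varepsilon>0$, it can be solved
on inputs of size $s$ in time $2^{\varepsilon s}$ times a polynomial. Our
reduction from $\BIS$ is a composition of a fixed number of reductions. We show,
for each of them, that its source is subexponential if its target is. The result
then follows from Theorem~\ref{thm:bis}.

The reductions that do not use Lemma~\ref{lem:interp} make one oracle call of
linear size, so the claim is clear for them. Each of the others replaces $m=O(s)$
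wires or constraints by structures of size $O(n)$ that depend on $T^n$. Partition
these $m$ objects into groups of size at most a constant $b$, and use a separate
exponent $n\geq n_0$ for each group. The layouts of Proposition~\ref{prop:csp}
remain faithful. The oracle value is a polynomial of degree at most $b$ in the
matrix of each group. Applying the identity of Lemma~\ref{lem:interp} to each
group in turn expresses the desired value as a linear combination of
\[ (b+1)^{d^2\lceil m/b\rceil} \]
oracle values, on inputs of size at most $c_b\,s$ for a constant $c_b$. Given
$\varepsilon$, choose $b$ so that the number of calls is
$O(2^{\varepsilon s/2})$. Then answer the calls using the algorithm for the
target with exponent $\varepsilon/(2c_b)$.
\end{proof}

\section{Arbitrary Moduli}\label{sec:mod}

We now prove Theorems~\ref{thm:mod} and~\ref{thm:explicit}. If $p$ divides $m$,
then $\UR_p(Q)$ reduces to $\UR_m(Q)$. So the hardness part of
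Theorem~\ref{thm:mod} follows from Theorem~\ref{thm:main}. For the algorithm, the
Chinese remainder theorem lets us assume that $m=p^k$.

\paragraph*{Case of powers of two.}
Here the criterion does not depend on the field.

\begin{lem}\label{lem:acyclic}
Let $\phi$ give the weight $\infty$ to every atom. Then, over any $K$, the pair
$(Q,\phi)$ is tame exactly when $Q$ is acyclic.
\end{lem}

\begin{proof}
We may assume that $Q$ is connected. All atoms of all pieces are singular, so no
piece is a zigzag. Trivial pieces are acyclic. We claim that nontrivial
irreducible pieces are not. In such a piece all atoms are ports, so none contains
another. If the piece were acyclic, its graph would be chordal, so some variable
$z$ would form a clique with its neighbors. This clique would lie in an atom,
which would then contain every atom in which $z$ occurs. So $z$ would be private,
which is impossible.

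It remains to show that, at each step, the query is acyclic exactly when all its
pieces are. Let $Y$ be a set of variables of a piece. The maximal intersections
of atoms with $Y$ are the same in the piece and in the query. For $Q/C$, this
holds because every atom meeting $C$ contains $N(C)$. So $Y$ is an obstruction in
both or in neither. In particular, merges need no further argument.

An obstruction cannot have variables on both sides of a separating clique. In a
split, it therefore lies in one piece. In a contraction, $N(C)$ is a clique, so
an obstruction $Y$ that meets $C$ lies in $C\cup N(C)$. Every variable of $N(C)$
is adjacent to all other variables of $C\cup N(C)$. If $Y$ is a chordless cycle,
it thus lies in $C$. If $Y$ is a clique contained in no atom, then so is
$Y\cap C$. In all cases, some piece has an obstruction.
\end{proof}

Suppose that $(Q,\phi_2)$ is tame, so that $Q$ is acyclic. By
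Lemma~\ref{lem:acyclic} and Theorem~\ref{thm:main} over $\mathbb Q$, we can
compute in polynomial time the integer
\[ \chi(J)=\sum_{J'\in\Mod(Q,J)}(-1)^{|J\setminus J'|}. \]
Expanding $1=(2-1)^{|I\setminus J'|}$ for each $J'\in\Mod(Q,I)$ gives
\[ |\Mod(Q,I)|=\sum_{J\subseteq I}2^{|I\setminus J|}\,\chi(J). \]
Modulo $2^k$, only the polynomially many sets $J$ with $|I\setminus J|<k$
contribute. This proves Theorem~\ref{thm:mod} for powers of two, as well as
Theorem~\ref{thm:explicit}(1).

\paragraph*{Case of odd prime powers.}
Let $p$ be odd and let $\Lambda=\ZZ/p^k\ZZ$. For an annotated query over $\FF_p$
without singular atoms, the \emph{lifted problem} is to compute $\Pr(Q,I,\pi)$ in
$\Lambda$. In this problem, each fact of an atom $A$ has a weight in $\Lambda$
whose residue modulo $p$ is in $W_A\cup\{0\}$. We have
$|\Mod(Q,I)|=2^{|I|}\Pr(Q,I,\frac12)$ in $\Lambda$. So it suffices to solve the
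lifted problem in polynomial time whenever all irreducible pieces are trivial or
zigzags.

We first show that the lifts can be chosen freely. For each atom $A$, fix a lift
to $\Lambda$ of each element of $W_A$, and lift $0$ to $0$. Let $\pi_0(f)$ be the
chosen lift of the residue of $\pi(f)$. The function $\Pr$ is a multilinear
polynomial in the weights, and each difference $\pi(f)-\pi_0(f)$ is a multiple of
$p$. Hence
\[
\Pr(Q,I,\pi)=\sum_{F\subseteq I,\ |F|<k}\ \prod_{f\in F}(\pi(f)-\pi_0(f))
\cdot(\partial_F\Pr)(Q,I,\pi_0),
\]
where $\partial_F$ differentiates with respect to the weights of the facts in
$F$. To differentiate at $f$, take a chosen nonzero lift $u$ for its atom.
Subtract the value with $f$ deleted from the value with $f$ of weight $u$, and
divide by the unit $u$. Each term thus needs fewer than $2^k$ evaluations that
use only the chosen lifts.

We now argue by induction on the decomposition, choosing lifts anew for each
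query in it. For a merge or a contraction, we lift the weight of each
deterministic atom to $1$. The algorithms of Lemma~\ref{lem:steps} are then valid
over $\Lambda$, and they produce inputs of the lifted problems for the pieces.
Trivial queries are immediate. For a zigzag, we use the lifts $2$ for the atoms
$U_j$, $\frac12$ for the atoms $A_j$ between them, and $1$, $\frac12$ and
$(1\pm i)/2$ for the two end atoms. Here $i$ is a square root of $-1$ in
$\Lambda$; by Hensel's lemma, it exists whenever $\FF_p$ has one.
Equations~\eqref{eq:parity} and~\eqref{eq:gauss} hold over $\Lambda$ with the
same proofs, and Lemma~\ref{lem:gauss} applies. This completes the proof of
Theorem~\ref{thm:mod}.

\paragraph*{Recovering the hierarchical criterion.}
The remaining parts of Theorem~\ref{thm:explicit} use a simple sufficient
condition for hardness.

\begin{lem}\label{lem:generic}
Let $Q$ be a non-hierarchical annotated query without singular atoms. Obtain
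$Q^*$ by merging atoms and contracting private variables for as long as possible,
keeping the piece $Q/\{z\}$ at each contraction. If no atom of $Q^*$ carries
$\{1\}$ or $\{2\}$, then $Q$ is hard.
\end{lem}

\begin{proof}
Take two variables and three atoms that witness that $Q$ is not hierarchical. The
three atoms are never merged with each other, and the two variables never become
private. So $Q^*$ is not hierarchical.

In $Q^*$, choose a minimal connected set $C$ such that every atom meeting $C$
contains $N(C)$. Such a set exists, since the set of all variables qualifies. If
$C=\{z\}$, then all atoms containing $z$ have the same variables, so $z$ is
private. Hence $|C|\geq2$. Let $P=Q^*[C]$, with $P=Q^*$ if $C$ contains all
variables. The atoms of $P$ have distinct sets of variables, since the same set
$N(C)$ was removed from each. No atom is deterministic, so a contraction in $P$
would contradict the minimality of $C$. Thus $P$ is nontrivial and irreducible.
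It is not a zigzag, as no atom carries $\{2\}$. We conclude by
Theorem~\ref{thm:irreducible} and Lemma~\ref{lem:steps}.
\end{proof}

Suppose that the annotation of $Q$ comes from an assignment $\phi$. Each atom of
$Q^*$ stems from a nonempty group of original atoms, and these groups are
disjoint. The set carried by the atom contains the product of $\phi$ over its
group. If all weights are rationals in $(0,1)$, this product is neither $1$ nor
$2$. So Lemma~\ref{lem:generic} recovers the hardness theorem of~\cite{AK} for
these weights, and the exponential lower bound applies to all of them.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}(2) and (3)]
For (2), we apply Lemma~\ref{lem:generic} to a non-hierarchical component of $Q$,
annotated by $\phi_p$.

In case (a), we claim that every atom created on the way to $Q^*$ carries at
least two weights. A merge cannot involve two original atoms, and a product set
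is at least as large as each factor. Contracting a private variable replaces a
set of weights by a superset. For an original atom, this superset contains
$\frac12$ and $\frac34$, which are distinct and nonzero because $p\geq5$. This
proves the claim. The original atoms that remain carry $\{\frac12\}$, and
$\frac12\notin\{1,2\}$ for $p\geq5$.

In case (b), $Q^*$ has at least three atoms, so each group has a size $j$ with
$1\leq j\leq o_p-2$. Neither $j$ nor $j+1$ is a multiple of $o_p$, so the product
$2^{-j}$ is neither $1$ nor $2$.

For (3), take the query $\rR(x),\rS_1(x,y),\dots,\rS_{o_p-1}(x,y),\rT(y)$.
Merging its binary atoms gives $Q_1$ with the weights $\frac12$,
$2^{-(o_p-1)}=2$ and $\frac12$. This is an irreducible zigzag, so
Theorem~\ref{thm:mod} applies.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

For CQs without self-joins, we have classified weighted uniform reliability over
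all number fields and finite fields, and uniform reliability modulo all fixed
integers. Beyond the decomposition steps, cancellation gives just one family of
tractable queries, the zigzags. For the parity of the count, acyclic queries take
over the role that hierarchical queries play for the exact count.

We leave open the same classification for CQs with self-joins and for unions of
CQs. Our gluing argument relies on each fact belonging to a single atom, and this
fails in those classes. One could also allow negated atoms, or ask for the exact
complexity of deciding whether a query is tame.

\end{document}
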